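# WORST-CASE CURVATURE OVERESTIMATION BY REDUCED ORDER HESSIANS FOR ADVECTION DIFFUSION PROBLEMS WITH INITIAL VALUE CONTROLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much larger than the true Hessian a reduced order model (ROM) Hessian can be when the control is the initial value of an advection diffusion reaction equation. The setting is the unit cube with Dirichlet conditions, constant advection of unit speed, observation in the whole domain, and exact time integration. Without advection, the augmented eigenvector ROM of Heinkenschloss and Jando never overestimates the curvature along the added vector, and their error analysis rests on this fact. With advection, we find the worst overestimation factor over all Galerkin ROMs of size at most $k$, up to constants that depend only on the space dimension. For Peclet number $\mathrm{Pe}\ge1$, final time one, and reaction coefficient in $[0,1]$, the factor is $\min\{(k\,\mathrm{Pe})^{1/2},\mathrm{Pe}^{3/4}\}$. For an infinite horizon without reaction, it is $\mathrm{Pe}$ in one and two dimensions and $\min\{k^{1/6}\mathrm{Pe},\mathrm{Pe}^{9/8}\}$ in three. The upper bounds hold for every conforming finite element space and the lower bounds for sufficiently fine ones, with or without augmentation. Two-sided projection onto eigenfunctions is much worse. For the spatially continuous problem its factor is exponential in $\mathrm{Pe}$ for every $k\ge1$, and it is unbounded after augmentation.

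**Key words.** optimal control, reduced order models, Hessian approximation, Galerkin projection, Peclet number

**AMS subject classifications.** 49M05, 65M60, 93A15

## 1. Introduction

We study reduced order model (ROM) Hessians for the following optimal control problem. Let $\Omega=(0,1)^d$. Given $\beta>0$, square integrable data $y_d,f$, and a constant vector $a\in\mathbb R^d$, consider

$$
\min_{s\in L^2(\Omega)}J(s)=\frac12\int_0^T\|y(t)-y_d(t)\|^2dt+\frac12\|y(T)-y_d(T)\|^2+\frac\beta2\|s\|^2, \tag{1.1a}
$$

where $\|\cdot\|$ is the $L^2(\Omega)$ norm, $y_d(T)\in L^2(\Omega)$ is given, and $y$ solves

$$
\partial_ty-\kappa\Delta y+a\cdot\nabla y+\gamma y=f,\qquad y|_{\partial\Omega}=0,\qquad y(0)=s. \tag{1.1b}
$$

Throughout, we assume

$$
|a|=1,\qquad 0<\kappa\le1,\qquad 0\le\gamma\le1,\qquad 1\le T\le\infty, \tag{1.2}
$$

so that the Peclet number is $\mathrm{Pe}=1/\kappa$. If $T=\infty$, terminal terms are omitted and $1/T=0$. The nonsymmetric test problem of Heinkenschloss and Jando [5] is the case $d=3$, $T=1$, $\gamma=1/2$.

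In [5] the Hessian $H+\beta I$ of $J$ is approximated by projecting the state equation onto $k$ eigenvectors and one additional vector. This vector is the gradient or the vector to which the Hessian is applied. For symmetric problems, [5, Thms. 3 and 5] show that the additional vector always helps. Both proofs use Jensen's inequality [5, (4.27)], which says that the reduced curvature along the added vector never exceeds the true curvature. The nonsymmetric case and the role of the Peclet number are left open there.

We ask by what factor a ROM can overestimate curvature when advection is present. For a Galerkin ROM that contains the gradient, this factor also measures how far the true optimality gap can exceed the decrease predicted by the ROM; see Lemma 1. It therefore determines whether the predicted decrease is a safe stopping test.

To state the answer, define

$$
\xi_0=\Big(1+\frac{\gamma+1/T}{\kappa}\Big)^{1/2},\qquad
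m_k(\xi)=\min\Big\{k,\ \xi^d,\ \frac1{\kappa\xi}\Big\},\qquad
\Phi_k=\max_{\xi\ge\xi_0}\frac{\sqrt{m_k(\xi)}}{\kappa\xi}. \tag{1.3}
$$

We prove that the worst factor over all Galerkin ROMs of size at most $k$ lies between $c\Phi_k$ and $C\Phi_k$, for all parameters in (1.2). Here and below, $c,C>0$ depend at most on $d$. For $T=1$, the factor grows like $(k\,\mathrm{Pe})^{1/2}$ and saturates at $\mathrm{Pe}^{3/4}$. The nonsymmetric method of [5] uses a two-sided projection instead. For the spatially continuous problem, we prove that its factor is exponential in $\mathrm{Pe}$ for every $k\ge1$ and unbounded after augmentation.

Several lines of earlier work are related. Galerkin projection preserves dissipativity, and hence stability; see, e.g., Pulch [8]. Embree [3] bounds the number of unstable modes that projection can create for other systems. These results concern the location of eigenvalues and do not compare the reduced and full Hessians.

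For $T=\infty$, the matrix $H$ solves a Lyapunov equation. It can be enclosed between multiples of the identity by using the extreme eigenvalues of the symmetric part of the system matrix; see Fasi and Hashemi [4] for a recent account. This bounds our factor by a condition number that diverges under mesh refinement. Tantardini and Veeser [10] characterize quasi-optimality of parabolic Galerkin methods through the $H^1$ stability of the $L^2$ projection, which is not uniform over ROM spaces. Our upper bound places no condition on the space. We know of no earlier sharp bound for this factor.

The lower bounds draw on known mechanisms. Discretizations can carry spurious waves that fail to leave the domain; see Zuazua [11]. Our extremal ROM couples one state to oscillators with equally spaced frequencies, as in the molecular model of Bixon and Jortner [1]. Reddy and Trefethen [9] analyzed the exponential ill-conditioning of advection diffusion eigenfunctions. We show that it appears in the Hessian norm at every truncation index. The failure of two-sided augmentation is an instance of the breakdown of biorthogonalization studied by Parlett, Taylor, and Liu [7].

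Section 2 defines the Hessians and the overestimation factor. Section 3 proves the upper bound for Galerkin ROMs, and section 4 constructs ROMs that attain it. Section 5 treats the two-sided eigenfunction ROM.

## 2. Hessians and the overestimation factor

**2.1. Full order problem.** Let $\langle\cdot,\cdot\rangle$ be the $L^2(\Omega)$ inner product. On $H_0^1(\Omega)$ define

$$
D(u,v)=\kappa\langle\nabla u,\nabla v\rangle+\gamma\langle u,v\rangle,\qquad
B(u,v)=D(u,v)+\langle a\cdot\nabla u,v\rangle .
$$

The last term is skew-symmetric. Let $\mathcal X$ be $H_0^1(\Omega)$ or a finite dimensional subspace of it. For $s\in L^2(\Omega)$, let the $\mathcal X$-valued function $y_{\mathcal X}$ solve

$$
\langle y_{\mathcal X}',v\rangle+B(y_{\mathcal X},v)=0,\qquad \langle y_{\mathcal X}(0)-s,v\rangle=0\qquad\text{for all }v\in\mathcal X. \tag{2.1}
$$

The norm $\|y_{\mathcal X}(t)\|$ is nonincreasing, and

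$$
\int_0^\infty D(y_{\mathcal X},y_{\mathcal X})\,dt=\tfrac12\|y_{\mathcal X}(0)\|^2. \tag{2.2}
$$

The Hessian of (1.1), discretized in $\mathcal X$, is $H_{\mathcal X}+\beta I$, where the self-adjoint operator $H_{\mathcal X}$ is given by

$$
\langle H_{\mathcal X}s,s\rangle=\int_0^T\|y_{\mathcal X}(t)\|^2dt+\|y_{\mathcal X}(T)\|^2. \tag{2.3}
$$

For $\mathcal X=H_0^1(\Omega)$ we write $H$.

We use the standard convergence theorem for the Galerkin method [2, Chap. XVIII]. If the $H^1$ distance from each $v\in H_0^1(\Omega)$ to $\mathcal X_n$ tends to zero, then $y_{\mathcal X_n}$ converges to the exact state in $L^2(0,T;L^2(\Omega))$, and in $L^2(\Omega)$ at $t=T$. Hence

$$
\langle H_{\mathcal X_n}s,s\rangle\to\langle Hs,s\rangle. \tag{2.4}
$$

Uniform exponential decay extends (2.4) to $T=\infty$.

**2.2. ROM Hessian approximation.** A Galerkin ROM is a finite dimensional subspace $\mathcal V\subset\mathcal X$. Its Hessian component $H_{\mathcal V}$ is defined by (2.1), (2.3) with $\mathcal V$ in place of $\mathcal X$. This is the ROM Hessian of [5, sect. 2.2] with equal trial and test spaces. The *overestimation factor* is the smallest number $\Gamma(\mathcal V,\mathcal X)$ such that

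$$
H_{\mathcal V}\le\Gamma(\mathcal V,\mathcal X)\,H_{\mathcal X}
$$

as quadratic forms.

If $g$ is the gradient at the current control, then the optimality gap and the decrease predicted by the ROM are

$$
\mathrm{gap}=\tfrac12\langle g,(H_{\mathcal X}+\beta I)^{-1}g\rangle,\qquad
\mathrm{pred}=\tfrac12\langle g,(H_{\mathcal V}+\beta I)^{-1}g\rangle .
$$

Augmentation by the gradient ensures $g\in\mathcal V$.

**Lemma 1.** *If $\mathcal X$ is finite dimensional, then the supremum of $\mathrm{gap}/\mathrm{pred}$ over $\beta>0$ and $0\ne g\in\mathcal V$ equals $\max\{1,\Gamma(\mathcal V,\mathcal X)\}$.*

*Proof.* Inverting $H_{\mathcal V}+\beta I\le\max\{1,\Gamma\}(H_{\mathcal X}+\beta I)$ gives the upper bound. As $\beta\to\infty$ the quotient tends to one.

In orthonormal bases, write $H_{\mathcal X}=\mathbf H$ and $H_{\mathcal V}=\mathbf V\widehat{\mathbf H}\mathbf V^T$, where $\mathbf V^T\mathbf V=\mathbf I$ and $\mathbf H,\widehat{\mathbf H}$ are positive definite. For $g=\mathbf V\widehat{\mathbf H}^{1/2}\mathbf w$ and $\beta\to0$, the quotient tends to $\|\mathbf H^{-1/2}\mathbf V\widehat{\mathbf H}^{1/2}\mathbf w\|^2/\|\mathbf w\|^2$. Its maximum over $\mathbf w$ is $\Gamma$. $\square$

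## 3. Upper bound for Galerkin ROM Hessians

**3.1. Gramian estimates.** We first replace the finite horizon by a discount. Define

$$
\langle G_{\mathcal X}s,s\rangle=\int_0^\infty e^{-2t/T}\|y_{\mathcal X}(t)\|^2dt .
$$

For $t\ge T$ we have $\|y_{\mathcal X}(t)\|^2\le T^{-1}\int_0^T\|y_{\mathcal X}\|^2$. Since $T\ge1$, it follows that

$$
\tfrac12G_{\mathcal X}\le H_{\mathcal X}\le2e^2G_{\mathcal X}. \tag{3.1}
$$

Fix any finite dimensional subspace of $H_0^1(\Omega)$ with an $L^2$-orthonormal basis. Let $\mathbf S$ represent $D(u,v)+T^{-1}\langle u,v\rangle$, and let $\mathbf N=-\mathbf N^T$ represent $\langle a\cdot\nabla u,v\rangle$. The discounted state and Gramian are

$$
\mathbf y(t)=e^{-t(\mathbf S+\mathbf N)}\mathbf s,\qquad \mathbf s^T\mathbf G\mathbf s=\int_0^\infty\|\mathbf y\|^2dt .
$$

The inequalities $\|u\|\le\|\nabla u\|$ and $\|a\cdot\nabla u\|\le\|\nabla u\|$ give

$$
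\mathbf S\ge\kappa\xi_0^2\mathbf I,\qquad \|\mathbf N\mathbf w\|\le\kappa^{-1/2}\|\mathbf S^{1/2}\mathbf w\|. \tag{3.2}
$$

The Dirichlet eigenvalues of $-\Delta$ are $\pi^2|n|^2$ with $n\in\{1,2,\dots\}^d$. By the min-max principle,

$$
\mathbf S\text{ has at most }\xi^d\text{ eigenvalues below }4\kappa\xi^2. \tag{3.3}
$$

The next lemma will be applied to the full model.

**Lemma 2.** *It holds that $\mathbf G\ge\frac14(\mathbf S+\kappa^{-1/2}\mathbf S^{1/2})^{-1}$.*

*Proof.* Let $\mathbf F=(\mathbf S+\kappa^{-1/2}\mathbf S^{1/2})^{-1}$. Then $\|\mathbf S\mathbf F\|\le1$, and $\|\mathbf N\mathbf F\|\le1$ by (3.2). Therefore

$$
-\frac d{dt}\mathbf y^T\mathbf F\mathbf y=2\mathbf y^T(\mathbf S-\mathbf N)\mathbf F\mathbf y\le4\|\mathbf y\|^2 .
$$

Integrate over $(0,\infty)$. $\square$

For the reduced model we estimate each frequency band of the state separately.

**Lemma 3.** *Let $\xi>0$, and let $\mathbf P$ be the orthogonal projector onto a span of eigenvectors of $\mathbf S$ with eigenvalues at least $\kappa\xi^2$. If $m>0$ and $m\ge\min\{\operatorname{rank}\mathbf P,\ 2+2/(\kappa\xi)\}$, then*

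$$
\int_0^\infty\|\mathbf P\mathbf y\|^2dt\le\mathbf s^T\big(\kappa\xi^2\mathbf I+\mathbf S/m\big)^{-1}\mathbf s. \tag{3.4}
$$

*Proof.* Denote the left-hand side by $Q(\mathbf s)$, and set $E=\|\mathbf S^{-1/2}\mathbf s\|$. We first show

$$
Q(\mathbf s)\le\frac{\|\mathbf s\|^2}{2\kappa\xi^2},\qquad
Q(\mathbf s)\le\frac{\operatorname{rank}\mathbf P}{2}E^2,\qquad
Q(\mathbf s)\le\Big(1+\frac1{\kappa\xi}\Big)E^2. \tag{3.5}
$$

The first bound follows from the energy identity $\int_0^\infty\mathbf y^T\mathbf S\mathbf y\,dt=\|\mathbf s\|^2/2$.

For a unit vector $\mathbf e$ we have

$$
|\mathbf e^T\mathbf y(t)|\le E\,\|\mathbf S^{1/2}e^{-t(\mathbf S-\mathbf N)}\mathbf e\| .
$$

The energy identity for $\mathbf S-\mathbf N$ gives $\int_0^\infty|\mathbf e^T\mathbf y|^2dt\le E^2/2$. Summation over an orthonormal basis of the range of $\mathbf P$ proves the second bound.

For the third bound, let $\mathbf z(\omega)=(i\omega\mathbf I+\mathbf S+\mathbf N)^{-1}\mathbf s$. By Plancherel's theorem, $Q(\mathbf s)=\frac1{2\pi}\int_{\mathbb R}\|\mathbf P\mathbf z\|^2d\omega$. The identity $\mathbf z^*\mathbf S\mathbf z=\operatorname{Re}\mathbf z^*\mathbf s$ implies $\|\mathbf S^{1/2}\mathbf z\|\le E$. Hence the interval $|\omega|\le\xi$ contributes at most $E^2/(\pi\kappa\xi)$.

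For $|\omega|>\xi$, the identity $\mathbf z=(i\omega\mathbf I+\mathbf S)^{-1}(\mathbf s-\mathbf N\mathbf z)$ and (3.2) give

$$
\|\mathbf z\|^2\le2\|(i\omega\mathbf I+\mathbf S)^{-1}\mathbf s\|^2+\frac{2E^2}{\kappa\omega^2}.
$$

These two terms contribute at most $E^2$ and $2E^2/(\pi\kappa\xi)$. This proves (3.5).

Now split $\mathbf s=\kappa\xi^2\mathbf w+\mathbf S\mathbf w/m$, where $\mathbf w=(\kappa\xi^2\mathbf I+\mathbf S/m)^{-1}\mathbf s$. Apply the first bound in (3.5) to the first part, and the better of the other two bounds to the second part. This gives

$$
Q(\mathbf s)\le2Q(\kappa\xi^2\mathbf w)+2Q(\mathbf S\mathbf w/m)\le\kappa\xi^2\|\mathbf w\|^2+\mathbf w^T\mathbf S\mathbf w/m,
$$

which is (3.4). $\square$

We record one consequence for later use. Let $\|\cdot\|_{-1}$ be the norm dual to $\|\nabla\cdot\|$. On a span of Laplace eigenfunctions, an eigenvalue $\nu$ of $-\Delta$ corresponds to an eigenvalue of $\mathbf S$ in $[\kappa\nu,3\nu]$. Apply Lemma 2 and the last bound in (3.5), with $\mathbf P=\mathbf I$ and $\xi=1$, to such spans. Then (3.1) and (2.4) yield

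$$
c\kappa\|s\|_{-1}^2\le\langle Hs,s\rangle\le C\kappa^{-2}\|s\|_{-1}^2. \tag{3.6}
$$

**3.2. Comparison of the Hessians.**

**Theorem 4.** *Assume (1.2). Let $\mathcal X$ be $H_0^1(\Omega)$ or a finite dimensional subspace of it, and let $k\ge1$. Every $\mathcal V\subset\mathcal X$ with $\dim\mathcal V\le k$ satisfies*

$$
H_{\mathcal V}\le C\,\Phi_k\,H_{\mathcal X}
$$

*with an absolute constant $C$.*

*Proof.* By (2.4), applied to spaces that contain $\mathcal V$, it suffices to treat finite dimensional $\mathcal X$. Let $\mathbf S$ belong to $\mathcal X$. The corresponding matrix for $\mathcal V$ is $\widehat{\mathbf S}=\mathbf V^T\mathbf S\mathbf V$.

Set $\xi_j=2^j\xi_0$ and $\mu_j=m_k(\xi_j)$. Let $L\ge0$ be the first index with $\kappa\xi_L\ge1$. For $j<L$, let $\mathbf P_j$ be the spectral projector of $\widehat{\mathbf S}$ for $[\kappa\xi_j^2,4\kappa\xi_j^2)$. By (3.3), its rank is at most $\min\{k,\xi_j^d\}$. Thus Lemma 3 applies to $\mathbf P_j$ with $\xi=\xi_j$ and $m=4\mu_j$. By (3.2), the remaining eigenvalues of $\widehat{\mathbf S}$ are at least $\kappa\xi_L^2\ge1/\kappa$. Lemma 3 applies to their projector with $\xi=1/\kappa$ and $m=4$.

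These projectors are mutually orthogonal and sum to the identity. Add the estimates, and use $\mathbf V(\mathbf V^T\mathbf K\mathbf V)^{-1}\mathbf V^T\le\mathbf K^{-1}$ for positive definite $\mathbf K$. We obtain $G_{\mathcal V}\le4F(\mathbf S)$, where

$$
F(\kappa\zeta^2)=\frac1{\kappa^{-1}+\kappa\zeta^2}+\sum_{j<L}\frac{\mu_j}{\kappa(\zeta_j^2+\zeta^2)},\qquad \zeta_j=\xi_j\sqrt{\mu_j}.
$$

By Lemma 2, it remains to bound

$$
(\kappa\zeta^2+\zeta)F(\kappa\zeta^2)\le\frac32+\sum_{j<L}\mu_j+\sum_{j<L}\frac{\sqrt{\mu_j}}{\kappa\xi_j}\,\frac{\zeta\zeta_j}{\zeta^2+\zeta_j^2}. \tag{3.7}
$$

Since $\kappa\xi_0\le\sqrt3$, we have $\Phi_k\ge3^{-3/4}$. The first term is therefore at most $4\Phi_k$. If $L\ge1$, then $\mu_0\ge1$ and

$$
\sum_{j<L}\mu_j\le\frac2{\kappa\xi_0}\le2\Phi_k .
$$

Finally, $\mu_{j+1}\ge\mu_j/2$ implies $\zeta_{j+1}\ge\sqrt2\,\zeta_j$. The last sum in (3.7) is thus at most

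$$
\Phi_k\sum_{j<L}\min\{\zeta/\zeta_j,\ \zeta_j/\zeta\}\le\frac{2\Phi_k}{1-2^{-1/2}}\le7\Phi_k .
$$

Hence $G_{\mathcal V}\le16\cdot13\,\Phi_kG_{\mathcal X}$, and (3.1) completes the proof. $\square$

*Remark 5.* The proof uses only the skew-symmetry of $\mathbf N$, (3.2), and (3.3). Theorem 4 therefore holds on every open subset of the unit cube and for every divergence-free field $a$ with $\|a\|_{L^\infty}\le1$.

## 4. Galerkin ROMs that attain the bound

In this section the full model is $\mathcal X=H_0^1(\Omega)$. After permuting and reflecting coordinates, we assume from now on that $a_1=|a|_\infty\ge d^{-1/2}$.

**4.1. Basic ROM.** Initial data near the outflow boundary have small true curvature. This follows from a standard weighted energy estimate.

**Lemma 6.** *If $s$ vanishes for $x_1<1-\delta$, then $\langle Hs,s\rangle\le2\sqrt d\,\delta\|s\|^2$.*

*Proof.* Test (2.1) with $(1-x_1)y$. Since $\int_\Omega y\,\partial_1y=0$, integration by parts gives

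$$
\frac d{dt}\int_\Omega(1-x_1)y^2dx+a_1\|y\|^2\le0 .
$$

Hence $\int_0^\infty\|y\|^2dt\le\delta\|s\|^2/a_1$. The terminal term in (2.3) is at most the integral term. $\square$

We now build a ROM that moves a fixed fraction of such a datum into slowly damped interior oscillators. They have wave number about $\xi$ and decay rate about $\kappa\xi^2$. Their number is limited by the ROM size $k$, by the $\xi^d$ available spatial cells, and by the $1/(\kappa\xi)$ temporal frequencies that can be distinguished during their lifetime. These are the three terms in $m_k(\xi)$.

**Theorem 7.** *Assume (1.2), and let $k\ge1$. There are $\mathcal V\subset H_0^1(\Omega)$ with $\dim\mathcal V\le k$ and $0\ne s\in H_0^1(\Omega)$ such that*

$$
\langle H_{\mathcal V}s,s\rangle\ge\int_0^T\|y_{\mathcal V}\|^2dt\ge c\,\Phi_k\langle Hs,s\rangle. \tag{4.1}
$$

*Proof.* Let $\xi$ attain the maximum in (1.3), and set

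$$
\Lambda=\kappa\xi^2,\qquad n=\lceil\xi\rceil,\qquad m=\lceil m_k(\xi)/2\rceil .
$$

Then

$$
2m-1\le k,\qquad m\le n^d,\qquad (m-1)\Lambda\le\xi,\qquad \Lambda\ge\kappa+\gamma+1/T. \tag{4.2}
$$

*The oscillators.* Fix two orthonormal functions $\varphi_0,\varphi_2\in C_0^\infty((0,1/4)^d)$ that are radial about the center of this cube. The number $c_0=\|a\cdot\nabla\varphi_0\|$ does not depend on $a$, and $c_0\ge1$ by the one-dimensional Poincaré inequality. Set $\varphi_1=a\cdot\nabla\varphi_0/c_0$. By parity, the three functions are orthonormal.

Divide $(0,1/4)^d$ into $n^d$ equal cubes and select $m$ of them, numbered $j=0,\dots,m-1$. Let $\varphi_{ij}$ be the $L^2$-normalized copy of $\varphi_i$ in cube $j$. Define

$$
u_j=\varphi_{0j},\qquad v_j=\theta_j\varphi_{1j}+(1-\theta_j^2)^{1/2}\varphi_{2j},\qquad \theta_j=\frac{j\Lambda}{c_0n}\in[0,1].
$$

These functions are orthonormal, and $\langle a\cdot\nabla u_j,v_j\rangle=j\Lambda$.

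Let $\mathcal U$ be the span of $u_0$ and of $u_j,v_j$ for $1\le j<m$. Its dimension is $2m-1$. Because the cubes are disjoint, scaling and (4.2) give

$$
D(u,u)\le C\Lambda\|u\|^2\qquad\text{for }u\in\mathcal U. \tag{4.3}
$$

The function

$$
r(t)=m^{-1/2}\sum_{j=0}^{m-1}\big(\cos(j\Lambda t)\,u_j-\sin(j\Lambda t)\,v_j\big)\in\mathcal U
$$

has norm one and satisfies

$$
\langle r'+a\cdot\nabla r,u\rangle=0\qquad\text{for }u\in\mathcal U. \tag{4.4}
$$

Set $\chi(t)=\langle r(t),r(0)\rangle=m^{-1}\sum_j\cos(j\Lambda t)$. Orthogonality of the trigonometric functions gives

$$
\int_0^{\pi/\Lambda}\chi^2dt\le\frac\pi{m\Lambda},\qquad \int_0^{\pi/\Lambda}(\chi')^2dt\le\pi m\Lambda. \tag{4.5}
$$

*The datum and the ROM.* Let $\delta=1/(2\xi\sqrt m)\le1/2$. Let $s$ be the normalized first Dirichlet eigenfunction of the slab $\Omega\cap\{x_1>1-\delta\}$, extended by zero. The number

$$
\lambda=D(s,s)=\kappa\pi^2(\delta^{-2}+d-1)+\gamma
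$$

satisfies $m\Lambda\le\lambda\le Cm\Lambda$. For a constant $\varepsilon\in(0,1]$ chosen below, define

$$
\mathcal V=\{u+\varepsilon\langle u,r(0)\rangle s:\ u\in\mathcal U\}.
$$

Write $y_{\mathcal V}(t)=u(t)+\eta(t)s$ with $u(t)\in\mathcal U$. Since $|\langle s,v\rangle|\le\varepsilon\|v\|$ on $\mathcal V$, we have $\|y_{\mathcal V}(0)\|\le\varepsilon$. The supports of $u$ and $s$ are disjoint, so (2.2) yields

$$
\int_0^\infty\big(D(u,u)+\lambda\eta^2\big)dt\le\varepsilon^2/2. \tag{4.6}
$$

*Lifetime of the reduced state.* Test (2.1) with $\psi(t)=r(t)+\varepsilon\chi(t)s\in\mathcal V$. By (4.4) and skew-symmetry,

$$
\frac d{dt}\langle y_{\mathcal V},\psi\rangle=-D(u,r)+\varepsilon\eta(\chi'-\lambda\chi),\qquad
\langle y_{\mathcal V}(0),\psi(0)\rangle=\langle s,\psi(0)\rangle=\varepsilon .
$$

Integrate, and apply the Cauchy–Schwarz inequality with (4.3), (4.5), and (4.6). For $t\le\pi/\Lambda$ this gives

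$$
\begin{aligned}
|\langle y_{\mathcal V}(t),\psi(t)\rangle-\varepsilon|
&\le\varepsilon\sqrt{C\Lambda t}+\frac{\varepsilon^2}{\sqrt{2\lambda}}\Big(\sqrt{\pi m\Lambda}+\lambda\sqrt{\frac\pi{m\Lambda}}\Big)\\
&\le C_1\varepsilon\big(\sqrt{\Lambda t}+\varepsilon\big),
\end{aligned}
$$

where $C_1\ge1$ depends only on $d$.

Choose $\varepsilon=1/(4C_1)$. For $t\le\varepsilon^2/\Lambda$ we then have $\langle y_{\mathcal V},\psi\rangle\ge\varepsilon/2$ and $\|\psi\|^2\le2$, so $\|y_{\mathcal V}(t)\|^2\ge\varepsilon^2/8$. By (4.2), $\varepsilon^2/\Lambda\le T$. Together with Lemma 6, this shows

$$
\frac{\int_0^T\|y_{\mathcal V}\|^2dt}{\langle Hs,s\rangle}\ge\frac{\varepsilon^4}{8\Lambda}\,\frac{\xi\sqrt m}{\sqrt d}\ge c\,\frac{\sqrt{m_k(\xi)}}{\kappa\xi}=c\,\Phi_k. \qquad\square
$$

**4.2. Augmenting the ROM.** Lemma 1 relates $\Gamma$ to ROMs that contain the gradient. The next result shows that the other augmentation of [5], by the initial datum, leaves the worst case unchanged.

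**Theorem 8.** *Assume (1.2), and let $k\ge1$. There are $\mathcal V\subset H_0^1(\Omega)$ with $\dim\mathcal V\le k$ and $0\ne\tilde s\in H_0^1(\Omega)$ such that $\mathcal V^{\rm aug}=\mathcal V+\operatorname{span}\{\tilde s\}$ satisfies*

$$
\langle H_{\mathcal V^{\rm aug}}\tilde s,\tilde s\rangle\ge c\,\Phi_k\langle H\tilde s,\tilde s\rangle .
$$

*Proof.* Take $\mathcal V$ and $s$ from the preceding proof. All these functions vanish on $\Omega'=\Omega\cap\{1/4<x_1<1/2\}$. Choose an $L^2$-orthonormal sequence $w_j\in C_0^\infty(\Omega')$, and set $s_j=s+w_j$. By Rellich's theorem, $\|w_j\|_{-1}\to0$ and $\|\nabla w_j\|\to\infty$. Thus (3.6) gives $\langle Hs_j,s_j\rangle\to\langle Hs,s\rangle$.

Let $y_j=z_j+\alpha_js_j$, with $z_j(t)\in\mathcal V$, be the state in $\mathcal V+\operatorname{span}\{s_j\}$ with datum $s_j$. On $\Omega'$ it equals $\alpha_jw_j$. By (2.2), $\alpha_j\to0$ in $L^2(0,\infty)$, and $z_j$ is bounded in $L^2(0,\infty;\mathcal V)$.

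For $v\in\mathcal V$ and smooth $\vartheta$ with compact support in $[0,\infty)$, equation (2.1) gives

$$
\int_0^\infty\big(-\langle z_j+\alpha_js,v\rangle\vartheta'+B(z_j+\alpha_js,v)\vartheta\big)dt=\langle s,v\rangle\vartheta(0).
$$

Every weak limit of $z_j$ is therefore $y_{\mathcal V}$. Weak lower semicontinuity yields

$$
\liminf_{j\to\infty}\int_0^T\|y_j\|^2dt\ge\int_0^T\|y_{\mathcal V}\|^2dt .
$$

By (4.1), we may take $\tilde s=s_j$ for large $j$. $\square$

For fixed parameters, Theorems 7 and 8 also hold, with smaller $c$, on all sufficiently fine spaces $\mathcal X_n$ as in (2.4). Indeed, approximate the datum and a basis of $\mathcal V$ in $H^1$ by elements of $\mathcal X_n$. The reduced matrices converge, and so does the full order curvature, by (2.4) and the uniform boundedness of $H_{\mathcal X_n}$.

**4.3. Dependence on the Peclet number.** Let $\Gamma_k$ be the supremum of $\Gamma(\mathcal V,H_0^1(\Omega))$ over $\dim\mathcal V\le k$. We write $\asymp$ for equality up to constants that depend only on $d$.

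**Corollary 9.** *Under (1.2), $\Gamma_k\asymp\Phi_k$ for all $k\ge1$. In particular,*

$$
\Gamma_k\asymp
\begin{cases}
\min\{(k\,\mathrm{Pe})^{1/2},\ \mathrm{Pe}^{3/4}\},&T=1,\\[2pt]
\mathrm{Pe},&T=\infty,\ \gamma=0,\ d\le2,\\[2pt]
\min\{k^{(d-2)/(2d)}\,\mathrm{Pe},\ \mathrm{Pe}^{3d/(2d+2)}\},&T=\infty,\ \gamma=0,\ d\ge3.
\end{cases}
$$

*Proof.* The first statement combines Theorems 4 and 7.

If $T=1$, then $1\le\kappa\xi_0^2\le3$. For $\xi\ge\xi_0$ we have $\xi^d\ge1/(\kappa\xi)$, so the maximum in (1.3) is attained at $\xi_0$.

If $T=\infty$ and $\gamma=0$, then $\xi_0=1$. The function maximized in (1.3) equals $\xi^{(d-2)/2}/\kappa$ up to $\xi=\min\{k^{1/d},\kappa^{-1/(d+1)}\}$ and decreases afterwards. The maximum is attained at $\xi=1$ if $d\le2$, and at this transition point if $d\ge3$. $\square$

*Remark 10.* A safe stopping test can be obtained from a standard linear-quadratic relaxation. Let $T$ and $\dim\mathcal X$ be finite, let $\mathbf A$ represent $B$ in an orthonormal basis, and set $\mathbf R=(\mathbf I-\mathbf V\mathbf V^T)\mathbf A^T\mathbf V$. Minimize

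$$
\int_0^T\big(\|\boldsymbol\eta\|^2+\|\mathbf u\|^2\big)dt+\|\boldsymbol\eta(T)\|^2
$$

over $\mathbf u$, subject to $\boldsymbol\eta'=-\mathbf V^T\mathbf A\mathbf V\boldsymbol\eta-\mathbf R^T\mathbf u$ and $\boldsymbol\eta(0)=\mathbf V^T\mathbf s$. The optimal value is a quadratic form in $\mathbf s$, given by a Riccati equation of size $\dim\mathcal V$ [6, Chap. 6]. The full order state $\mathbf y$ supplies the feasible pair $\boldsymbol\eta=\mathbf V^T\mathbf y$, $\mathbf u=(\mathbf I-\mathbf V\mathbf V^T)\mathbf y$. Hence this form never exceeds $H_{\mathcal X}$, whatever the Peclet number. It equals the Galerkin Hessian when $\mathbf R=\mathbf 0$.

## 5. Two-sided eigenfunction ROM Hessians

We now apply the construction of [5, sect. 5] to the spatially continuous problem.

**5.1. Basic ROM.** Let $A=-\kappa\Delta+a\cdot\nabla+\gamma$, $\phi(x)=a\cdot x/(2\kappa)$, and $e_j(x)=\sqrt2\sin(j\pi x)$. The eigenfunctions and eigenvalues of $A$ are

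$$
f_n=e^{\phi}\prod_{l=1}^de_{n_l}(x_l),\qquad \kappa\pi^2|n|^2+\frac1{4\kappa}+\gamma,\qquad n\in\{1,2,\dots\}^d.
$$

The basic ROM retains the $k$ smallest eigenvalues, with ties broken arbitrarily, and tests with the corresponding eigenfunctions of $A^*$. Its projector is $\Pi=e^\phi Pe^{-\phi}$, where $P$ is the orthogonal projector onto the retained sine products. The reduced state is $e^{-tA}\Pi s$, so $H^{\rm bsc}=\Pi^*H\Pi$. Let $\Gamma^{\rm bsc}_k$ be the smallest number with $H^{\rm bsc}\le\Gamma_k^{\rm bsc}H$.

**Theorem 11.** *Under (1.2), for every $k\ge1$,*

$$
c\,\mathrm{Pe}^{-14}e^{|a|_\infty\mathrm{Pe}}\le\Gamma_k^{\rm bsc}\le C\,\mathrm{Pe}^{7}e^{|a|_1\mathrm{Pe}} .
$$

*Proof.* Let $M$ be the norm of $\Pi^*=e^{-\phi}Pe^\phi$ on $H_0^1(\Omega)$, equipped with $\|\nabla\cdot\|$. By (3.6) and duality,

$$
c\kappa^3M^2\le\Gamma_k^{\rm bsc}\le C\kappa^{-3}M^2. \tag{5.1}
$$

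On this space $P$ has norm one, and multiplication by $e^{\pm\phi}$ has norm at most $C\kappa^{-1}\max e^{\pm\phi}$. Hence $M\le C\kappa^{-2}e^{|a|_1/(2\kappa)}$, which proves the upper bound.

For the lower bound, set $q=a_1/(2\kappa)$. The retained indices of the form $(j,1,\dots,1)$ are those with $j\le p$, for some $p\ge1$. Let $w$ be the $L^2$-normalized multiple of $\prod_{l\ge2}e^{-a_lx_l/(2\kappa)}e_1(x_l)$, with $w=1$ if $d=1$. Testing its eigenvalue equation with $w$ gives

$$
\|\nabla w\|^2=\pi^2(d-1)+\frac{1-a_1^2}{4\kappa^2}.
$$

Therefore $u=e^{qx_1}e_p(x_1)w$ satisfies

$$
\|\nabla u\|^2\le Cp^2\kappa^{-2}e^{2q}. \tag{5.2}
$$

Let $Z$ be multiplication by $\cos\pi x_1$, and set $v=(Z\Pi^*-\Pi^*Z)u$. Then $\|\nabla v\|\le CM\|\nabla u\|$. The recurrence $Ze_j=(e_{j-1}+e_{j+1})/2$ gives

$$
v=\tfrac12e^{-qx_1}(\alpha e_{p+1}-\tilde\alpha e_p)\,w,\qquad
\alpha=\int_0^1e^{2qx}e_p^2\,dx,\qquad \tilde\alpha=\int_0^1e^{2qx}e_pe_{p+1}\,dx .
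$$

We evaluate these integrals with

$$
I_j(b):=\int_0^1e^{bx}\cos(j\pi x)\,dx=\frac{b\,((-1)^je^b-1)}{b^2+j^2\pi^2}. \tag{5.3}
$$

Since $1/(2\sqrt d)\le\kappa q\le1/2$, this yields

$$
\alpha=\frac{(e^{2q}-1)p^2\pi^2}{2q(q^2+p^2\pi^2)}\ge c\kappa^3e^{2q},\qquad \tilde\alpha=I_1(2q)-I_{2p+1}(2q)<0 .
$$

Now $(\partial_1+q)v=\frac12e^{-qx_1}(\alpha e_{p+1}'+|\tilde\alpha|e_p')w$. The square of the bracket is a cosine polynomial with nonnegative coefficients, and $I_j(-2q)>0$ for all $j\ge0$. Keeping only the constant term, we obtain

$$
\|(\partial_1+q)v\|^2\ge c\,\alpha^2p^2I_0(-2q)\ge c\,p^2\kappa^7e^{4q}.
$$

The left-hand side is at most $C\kappa^{-2}\|\nabla v\|^2$. With (5.2) this gives $M^2\ge c\kappa^{11}e^{2q}$, and (5.1) completes the proof. $\square$

The powers of $\mathrm{Pe}$ in Theorem 11 are not optimized. Neither bound depends on $k$, so retaining more eigenfunctions does not remove the exponential factor.

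**5.2. Augmenting the ROM.** Given $s\in H_0^1(\Omega)$, the method of [5, sect. 5.2] adds $v=(I-\Pi)s$ to the trial space and $w=(I-\Pi^*)s$ to the test space, provided $\langle v,w\rangle\ne0$. The new coordinate decouples from the retained ones. The reduced state with datum $s$ is

$$
e^{-tA}\Pi s+e^{-\ell t}v,\qquad \ell=\frac{B(v,w)}{\langle v,w\rangle}. \tag{5.4}
$$

Inserting (5.4) into (2.3) gives $\langle H^{\rm aug}s,s\rangle$.

**Theorem 12.** *Assume (1.2), and fix $k\ge1$. The quotient $\langle H^{\rm aug}s,s\rangle/\langle Hs,s\rangle$ is unbounded as $s$ ranges over the span of three suitable eigenfunctions of $A$.*

*Proof.* Let $f_*=f_{(1,\dots,1)}$, which is retained. For $j\ge2$, the product $\langle f_{(j,1,\dots,1)},f_*\rangle$ is a positive multiple of $I_{j-1}(2q)-I_{j+1}(2q)$. This is nonzero by (5.3).

Choose two such eigenfunctions that are discarded. Their eigenvalues differ, so their span contains a function $v$ with

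$$
\langle v,f_*\rangle=1,\qquad \langle Av,f_*\rangle=0 .
$$

For $s=v+\theta f_*$ we have $(I-\Pi)s=v$ and $\Pi Av=0$. Thus (5.4) gives

$$
\ell=\frac{\langle Av,s\rangle}{\langle v,s\rangle}=\frac{D(v,v)}{\|v\|^2+\theta}.
$$

As $\theta$ increases to $-\|v\|^2$, we have $\ell\to-\infty$, and hence $\langle H^{\rm aug}s,s\rangle\to\infty$. Meanwhile $s$ and $\langle Hs,s\rangle$ remain bounded. $\square$

For finite $T$, the error $\|Hs-H^{\rm aug}s\|$ is therefore unbounded along this family, while $\|Hs-H^{\rm bsc}s\|$ is bounded. The improvement guaranteed in the symmetric case by [5, Thm. 5] thus fails for the spatially continuous problem, for every $k\ge1$ and every $\mathrm{Pe}\ge1$.

## 6. Conclusions

For the model problem (1.1), the worst overestimation of curvature by a Galerkin ROM of size at most $k$ is given by (1.3), up to constants that depend only on the space dimension. The same factor limits the reliability of the decrease predicted by a gradient-augmented Galerkin ROM, and augmentation by the initial datum does not change its order. Two-sided projection onto eigenfunctions replaces this power of the Peclet number by an exponential, and its augmentation admits no bound at all. For this measure of quality, the results favor Galerkin projection in advection dominated problems.

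The lower bounds are worst-case statements. The Galerkin spaces that attain them are specially constructed, and we do not claim that spaces computed from snapshots behave in this way. Sharp bounds for such spaces, for partial observation, and for time-discrete models remain open.
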